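\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Wishart processes: large deviations without moment assumptions and lifetime of the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kahn identified the mean-field limit of a Wishart process as a rectangular free convolution. We strengthen this law of large numbers to a full large deviation principle on path space, for every $\beta>0$ and every limiting aspect ratio in $(0,1]$. The initial empirical measures may be any deterministic weakly convergent sequence. This extends a theorem of Guionnet and Huang, which requires $\beta\geq1$, bounded second moments and a condition at the hard edge. The parameter $\beta$ may also depend on the number $n$ of particles, down to the order $1/n$, provided in this last regime that the limiting singular drift at the origin is not attractive. For fixed $\beta$ and in the presence of confinement, we compute the largest error of the mean-field approximation over exponentially long times. In particular, the convergence is uniform on $[0,T_n]$ if and only if $\log T_n=o(n^2)$. The main tool is a contraction estimate for weak solutions of the mean-field equation driven by a square integrable force attached to the ranks of the particles.
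\end{abstract}

\section{Introduction}

Fix $\kappa>0$, $\gamma\geq0$ and two positive integers $n\leq m$. Consider the real $n\times m$ matrix Ornstein--Uhlenbeck process
\begin{equation}\label{eq:matrix}
dM_t=\kappa\,dW_t-\gamma M_t\,dt,
\end{equation}
where the entries of $W$ are independent standard Brownian motions, independent of $M_0$. By the work of Bru \cite{Bru89,Bru91}, the ordered eigenvalues of $\frac1mM_tM_t^*$ solve the case $\beta=1$ of the stochastic differential equation (SDE)
\begin{equation}\label{eq:beta}
d\lambda^{i}_t=\frac{2\kappa}{\sqrt m}\sqrt{\lambda^{i}_t}\,dB^i_t-2\gamma\lambda^{i}_t\,dt+\beta\kappa^2\Big(1+\frac1m\sum_{j\neq i}\frac{\lambda^{i}_t+\lambda^{j}_t}{\lambda^{i}_t-\lambda^{j}_t}\Big)dt,\qquad 1\leq i\leq n.
\end{equation}
For general $\beta>0$, this is the $\beta$-\emph{Wishart} (or $\beta$-\emph{Laguerre}) process. Our results apply to every global weak solution with $0\leq\lambda^1_t\leq\dots\leq\lambda^n_t$, in the sense given in Section \ref{sect:general}. The particles may collide and may hit the origin. We set
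\[
x^i_t=\sqrt{\lambda^i_t},\qquad \mu^n_t=\frac1{2n}\sum_{i=1}^n\big(\delta_{x^i_t}+\delta_{-x^i_t}\big).
\]
The measure $\mu^n_t$ belongs to the space $\cM$ of symmetric probability measures on $\R$, which we equip with the Prokhorov distance $d$. The path space $\cC_T=C([0,T],\cM)$ carries the uniform distance. For $r>0$ and $\pi\in\cM$, we write $r\pi$ for the image of $\pi$ under $x\mapsto rx$.

Let $n/m\to\alpha\in(0,1]$ and $\mu_0\in\cM$. For $0\leq t\leq\infty$, put $\tau_t=\int_0^te^{-2\gamma s}ds$, and consider the flow
\begin{equation}\label{eq:flow}
\mu_t=(e^{-\gamma t}\mu_0)\boxplus_\alpha\sqrt{\mu^{\mathrm{MP}_{\alpha,\sigma_t}}},\qquad \sigma_t^2=\beta\kappa^2\tau_t .
\end{equation}
Here $\boxplus_\alpha$ is the rectangular free convolution of Benaych-Georges \cite{BG}, $\mu^{\mathrm{MP}_{\alpha,\sigma}}$ is the Marchenko--Pastur law of ratio $\alpha$ and mean $\sigma^2$, and $\sqrt\nu$ is the symmetrized image of $\nu$ under the square root. The main theorem of Kahn \cite{Kahn} says that, for the matrix model \eqref{eq:matrix}, if $\mu^n_0\to\mu_0$ in probability, then $\mu^n_t\to\mu_t$ in probability for each fixed $t$.

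We determine how unlikely every other trajectory is, and for how long the approximation by \eqref{eq:flow} remains valid. To state the results, write
\[
Df(x,y)=\int_0^1f''(sx+(1-s)y)\,ds,
\]
which equals $\frac{f'(x)-f'(y)}{x-y}$ for $x\neq y$, and define
\begin{equation}\label{eq:L}
\cL(\pi,f)=\frac b2\iint Df(x,y)\,\pi(dx)\pi(dy)+\int\Big(\frac a2Df(x,0)+\frac\theta2f''(x)-\gamma xf'(x)\Big)\pi(dx).
\end{equation}
Until Section \ref{sect:general}, the parameters are
\[
a=(1-\alpha)\beta\kappa^2,\qquad b=\alpha\beta\kappa^2,\qquad\theta=0.
\]
Let $\cD_T$ be the set of smooth compactly supported functions $(t,x)\mapsto f_t(x)$ on $[0,T]\times\R$ which are even in $x$. Primes denote derivatives in $x$. The \emph{action} $S_T$ of a path $\rho\in\cC_T$ is defined by
\begin{align}
\ell_t(\rho,f)&=\langle\rho_t,f_t\rangle-\langle\rho_0,f_0\rangle-\int_0^t\big(\langle\rho_s,\partial_sf_s\rangle+\cL(\rho_s,f_s)\big)ds,\label{eq:ell}\\
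S_T(\rho)&=\sup_{f\in\cD_T}\Big\{\ell_T(\rho,f)-\frac12\int_0^T\langle\rho_t,(f_t')^2\rangle\,dt\Big\}.\label{eq:S}
\end{align}
Large deviations of the path depend on those of its starting point, so we introduce the condition
\begin{equation}\tag{H}\label{H}
d(\mu^n_0,\mu_0)\leq\eps_n\quad\text{almost surely, for some deterministic sequence }\eps_n\to0 .
\end{equation}
For deterministic initial data, \eqref{H} is just weak convergence.

\begin{theorem}[Large deviations from the mean-field limit]\label{th:main}
Let $\beta>0$, $n/m\to\alpha\in(0,1]$ and $T>0$, and let $\mu_0\in\cM$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item Under \eqref{H}, the paths $(\mu^n_t)_{t\leq T}$ satisfy the large deviation principle (LDP) in $\cC_T$ at speed $nm/\kappa^2$, with the good rate function equal to $S_T(\rho)$ if $\rho_0=\mu_0$ and to $+\infty$ otherwise. Its only zero is the flow \eqref{eq:flow}, and for all $\eps>0$,
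\[
\limsup_{n\to\infty}\frac1{nm}\log\PP\Big(\sup_{t\leq T}d(\mu^n_t,\mu_t)\geq\eps\Big)\leq-\frac{\beta\eps^3}{2\sigma_T^2}.
\]
\item If $\mu_0^n\to\mu_0$ in probability (resp.\ almost surely), then $\sup_{t\leq T}d(\mu^n_t,\mu_t)\to0$ in probability (resp.\ almost surely).
\end{enumerate}
\end{theorem}

When $\gamma>0$, let $\mu_\infty=\sqrt{\mu^{\mathrm{MP}_{\alpha,\sigma_\infty}}}$ and
\begin{equation}\label{eq:energy}
\cE(\pi)=\int\big(\gamma x^2-a\log|x|\big)\pi(dx)-b\iint\log|x-y|\,\pi(dx)\pi(dy).
\end{equation}
By convention, $\cE(\pi)=+\infty$ if $\pi$ has no second moment, and the term $a\log|x|$ is absent if $a=0$.

\begin{theorem}[Lifetime of the mean-field limit]\label{th:life}
Let $\beta>0$, $\gamma>0$ and $n/m\to\alpha\in(0,1]$, and set $V=\cE-\cE(\mu_\infty)$.
\begin{enumerate}[label=(\roman*)]
\item Under \eqref{H}, for every sequence $t_n\to\infty$, the measures $\mu^n_{t_n}$ satisfy the LDP in $\cM$ at speed $nm/\kappa^2$ with good rate function $V$.
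\item Suppose that $\mu^n_0\to\mu_0$ in probability, and let $T_n\geq1$. If $\frac{\kappa^2}{nm}\log T_n\to L\in[0,\infty)$, then
\[
\sup_{t\leq T_n}d(\mu^n_t,\mu_t)\underset{n\to\infty}{\longrightarrow}\max\{d(\pi,\mu_\infty):V(\pi)\leq L\}\quad\text{in probability.}
\]
For an arbitrary sequence $T_n\geq1$, the left-hand side tends to $0$ in probability if and only if $\log T_n=o(n^2)$.
\end{enumerate}
\end{theorem}

Part (ii) of Theorem \ref{th:life} asks no more of the initial data than \cite[Theorem 1.1]{Kahn}. Part (i) lifts the commutation of the limits in $n$ and $t$ of \cite[Theorem 1.2]{Kahn} to the level of large deviations, with no integrability condition. In Section \ref{sect:general} we also let $\beta$ depend on $n$.

\paragraph{}
Mean-field limits for particles with logarithmic repulsion were obtained in \cite{RS,CL} for Dyson's model. Wishart processes and more general matrix flows were treated in \cite{CDG,SYY,MP}, Bessel processes of type B in \cite{VW,Mal}, and the high temperature regime, where $n\beta$ has a finite limit, in \cite{TT}. These results come with moment conditions on the initial data. Likewise, for general $\beta$, \cite[Theorem 3.5]{Kahn} assumes bounded eighth moments for the initial eigenvalues, and a limiting initial law whose characteristic function is analytic near the origin.

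At equilibrium, large deviations are due to Ben Arous and Guionnet \cite{BAG} for Gaussian ensembles and to Hiai and Petz \cite{HP} for Wishart matrices. The dynamical problem is a singular version of the one solved by Dawson and G\"artner \cite{DG}, and its difficult half is the lower bound. Cabanal-Duvillard and Guionnet \cite{CDG} proved upper bounds for matrix processes. Guionnet and Zeitouni \cite{GZ} obtained the full principle for Dyson's model with $\beta=1,2$, assuming a moment of order larger than $5$. For Dyson's model at high temperature, Fontbona \cite{Fon} proved the upper bound, and a lower bound at regular paths. An approach through Hamilton--Jacobi equations on spaces of measures is being developed by Bertucci, Lions and Souganidis \cite{BLS}; see also \cite{Pes}.

The closest earlier result is \cite[Theorem 1.2]{GH}, by Guionnet and Huang. It gives the LDP for \eqref{eq:beta} with $\gamma=0$, with the action \eqref{eq:S} up to normalization, under three restrictions:
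\begin{itemize}
\item $\beta\geq1$ is fixed, so that the particles do not collide;
\item the second moments of the measures $\mu^n_0$ are bounded;
\item $\beta(m-n+1)$ is either at least $2$ or identically $1$ (see \cite[Remark 1.3]{GH}).
\end{itemize}
Theorem \ref{th:main} removes all three. To our knowledge, its extension to $\beta$ depending on $n$ and Theorem \ref{th:life}(ii) are new as well.

\paragraph{}
The usual proof of the lower bound adds to the dynamics a smooth force depending on the \emph{position} of the particles. One must then approximate any path of finite action by paths produced by such forces. We add instead a deterministic force depending on the \emph{rank}. Every path of finite action solves the limit equation with a square integrable force of this kind, and we prove that this equation has at most one weak solution (Theorem \ref{th:control}). No approximation of the path is then needed. The estimate is proved on the limit equation, so collisions in the particle system play no role.

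Several ingredients are borrowed. The upper bound is the exponential martingale argument used in \cite{CDG,GH}. The monotonicity of the logarithmic force on ordered configurations is classical \cite{CL,CFP}, and a coupling argument already enters the lower bound of \cite{GH}. Rank-dependent drifts are studied in \cite{JR,DSVZ}, and the idea of differentiating a Wasserstein distance written as a double integral of distribution functions appears in \cite{JR}. Uniqueness for a controlled equation with rough control is also the route to large deviations taken, for another model, in \cite{FG}. The passage to exponentially long times follows the method of repeated trials of Freidlin and Wentzell \cite{FW}.

\paragraph{}
Section \ref{sect:complex} deals with complex and quaternionic matrices. Section \ref{sect:general} contains the general statements, from which all the others follow. Section \ref{sect:tools} collects the tools, and Section \ref{sect:proofs} gives the proofs.

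\section{The complex and quaternionic frameworks}\label{sect:complex}

Let the matrices in \eqref{eq:matrix} have real, complex or quaternionic entries, and let $\beta=1,2,4$ accordingly. The $\beta$ real components of each entry of $W$ are independent standard Brownian motions. The $n$ eigenvalues of $\frac1mM_tM_t^*$ then solve \eqref{eq:beta}; see \cite{KO} for $\beta=2$. In all three cases, this is the formula for the radial part of the Laplacian \cite[Chapter II]{Hel}, the Jacobian of the singular value decomposition being $\prod_ix_i^{\beta(m-n+1)-1}\prod_{i<j}|x_i^2-x_j^2|^\beta$ up to a constant. The matrix $M_0$ may have multiple or zero singular values, since $M_t$ has a density for $t>0$ and we only require the SDE at positive times.

\begin{theorem}[Matrix models]\label{th:matrix}
Let $\beta\in\{1,2,4\}$ and $n/m\to\alpha\in(0,1]$. Theorems \ref{th:main} and \ref{th:life} apply to these matrix processes.

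In particular, let $A_n$ be deterministic $n\times m$ matrices whose symmetrized empirical singular value distributions converge weakly to $\mu_0\in\cM$, and let $G_n$ have independent standard Gaussian real components. The symmetrized empirical singular value distribution of $A_n+\kappa G_n/\sqrt m$ satisfies the LDP at speed $nm/\kappa^2$ with good rate function
\[
J(\pi)=\inf\{S_1(\rho):\rho_0=\mu_0,\ \rho_1=\pi\},\qquad\text{computed with }\gamma=0.
\]
For every interval $U\subset[0,\infty)$, the proportion of singular values lying in $U$ satisfies the LDP at the same speed, with good rate function $p\mapsto\inf\{J(\pi):\pi(U\cup-U)=p\}$.
\end{theorem}

The limit is thus given by \eqref{eq:flow} in the quaternionic case too, an extension suggested in \cite{Kahn}.

\section{Extension to general Wishart processes}\label{sect:general}

For $\theta_n>0$ and $b_n,c_n\geq0$, consider the SDE
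\begin{equation}\label{eq:general}
d\lambda^i_t=2\sqrt{\theta_n\lambda^i_t}\,dB^i_t+\Big(c_n-2\gamma\lambda^i_t+\frac{b_n}n\sum_{j\neq i}\frac{\lambda^i_t+\lambda^j_t}{\lambda^i_t-\lambda^j_t}\Big)dt,\qquad1\leq i\leq n.
\end{equation}
A \emph{solution} is a continuous process $0\leq\lambda^1_t\leq\dots\leq\lambda^n_t$, $t\geq0$, adapted to a filtration $(\mathcal F_t)$ for which $B$ is an $n$-dimensional Brownian motion. Its coordinates are required to be distinct at almost every time, and \eqref{eq:general} must hold, with absolutely convergent integrals, on each compact subinterval of $(0,\infty)$. We shall use the following consequence of the definition:
\begin{equation}\label{eq:restart}
\text{if }A\in\mathcal F_t\text{ and }\PP(A)>0,\text{ then }(\lambda_{t+s})_{s\geq0}\text{ is a solution under }\PP(\,\cdot\,|A).
\end{equation}
Solutions exist from every starting point when $b_n>0$ and $c_n-b_n\frac{n-1}n>\theta_n$, see \cite{Dem} and \cite[Theorems 1 and 5]{Mal}. Further cases are given by the matrix models and by \cite{GM,JK}. We suppose that a solution is given for each $n$, and we never use its uniqueness. The measures $\mu^n_t$ are defined as before. Our standing assumption is
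\begin{equation}\tag{A}\label{A}
(\theta_n,b_n,c_n)\to(\theta,b,c)\in[0,\infty)^3,\qquad b+\theta>0,\qquad a:=c-b-\theta\geq0 .
\end{equation}
From now on, $\cL$, $\ell_t$, $S_T$ and $\cE$ are defined with these values of $a,b,\theta$. The speed is
\[
v_n=n/\theta_n .
\]

\begin{remark}[Range of the assumption]\label{rk:range}
\
\begin{enumerate}[label=(\roman*)]
\item The process $W(\beta_1,\beta_2)$ of \cite{Kahn} has $\theta_n=\kappa^2/m$, $b_n=\beta_1\beta_2\kappa^2n/m$ and $c_n=\beta_1\kappa^2$. For $n/m\to\alpha\in(0,1]$, \eqref{A} is the condition $\beta_2\alpha\leq1$ of that paper. The SDE \eqref{eq:beta} is $W(\beta,1)$.
\item Take $\beta=\beta_n$ in \eqref{eq:beta}, with the normalization $\kappa^2=m/(n\beta_n)$ and $n/m\to\alpha\in(0,1]$. Then $\theta_n=1/(n\beta_n)$, $b_n=1$, $c_n=m/n$ and $v_n=\beta_nn^2$. Assumption \eqref{A} holds whenever $n\beta_n\to\infty$. When $n\beta_n$ has a positive finite limit, it holds if and only if $\lim\beta_n(m-n)\geq1$. We do not treat the remaining high temperature case $a<0$, in which the singular drift $a/(2x)$ points towards the origin.
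\end{enumerate}
\end{remark}

Let $\|\cdot\|$ be the norm of $L^2(0,1)$. A \emph{control} is a function $u\in L^2([0,T]\times(0,1))$ such that $u_t(1-q)=-u_t(q)$ almost everywhere, and we write $\|u\|_T^2=\int_0^T\|u_t\|^2dt$. Let $\rho\in\cC_T$, and let $X_t$ be the quantile function of $\rho_t$. We say that $\rho$ \emph{is driven by} $u$ if
\begin{equation}\label{eq:controlled}
\ell_T(\rho,f)=\int_0^T\!\!\int_0^1f_t'(X_t(q))\,u_t(q)\,dq\,dt\qquad\text{for all }f\in\cD_T .
\end{equation}
This is the weak form of the mean-field equation in which the particle of rank $q$ feels the additional force $u_t(q)$. No moment, density or energy condition is imposed on $\rho$.

\begin{theorem}[The controlled mean-field equation]\label{th:control}
Let $a,b,\theta,\gamma\geq0$ with $b+\theta>0$.
\begin{enumerate}[label=(\roman*)]
\item For all $\rho\in\cC_T$, $S_T(\rho)=\min\{\frac12\|u\|_T^2:\rho\text{ is driven by }u\}$, with $\min\emptyset=+\infty$.
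\item If $\rho$ is driven by a control, then $\rho_t$ has no atom for any $t\in(0,T]$.
\item If $\rho$ and $\bar\rho$ are driven by $u$ and $\bar u$, and have quantile functions $X_t$ and $Y_t$, then for all $t\leq T$,
\begin{equation}\label{eq:contraction}
\|X_t-Y_t\|\leq e^{-\gamma t}\|X_0-Y_0\|+\int_0^te^{-\gamma(t-s)}\|u_s-\bar u_s\|\,ds .
\end{equation}
In particular, a control drives at most one path with a given starting point.
\end{enumerate}
\end{theorem}

\begin{theorem}[Large deviations for the general Wishart process]\label{th:ldp}
Assume \eqref{A}, and suppose that $(\mu^n_0)_n$ satisfies the LDP in $\cM$ at speed $v_n$ with a good rate function $I_0$. Then, for every $T>0$, the paths $(\mu^n_t)_{t\leq T}$ satisfy the LDP in $\cC_T$ at speed $v_n$ with good rate function
\[
I(\rho)=I_0(\rho_0)+S_T(\rho).
\]
\end{theorem}

Under \eqref{H}, the hypothesis holds with $I_0$ equal to $0$ at $\mu_0$ and to $+\infty$ elsewhere.

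\begin{theorem}[Mean-field limit with an exponential rate]\label{th:mf}
Assume \eqref{A}, and let $\mu^n_0\to\mu_0\in\cM$ in probability (resp.\ almost surely). There is a unique continuous path $(\mu_t)_{t\geq0}$ starting from $\mu_0$ and driven by $u=0$ on every $[0,T]$, and $\sup_{t\leq T}d(\mu^n_t,\mu_t)\to0$ in probability (resp.\ almost surely). Under \eqref{H}, for all $\eps>0$,
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\frac1{v_n}\log\PP\Big(\sup_{t\leq T}d(\mu^n_t,\mu_t)\geq\eps\Big)\leq-\frac{\eps^3}{2\tau_T}.
\end{equation}
If $\theta=0$, then $\mu_t=(e^{-\gamma t}\mu_0)\boxplus_{b/c}\sqrt{\mu^{\mathrm{MP}_{b/c,\sigma_t}}}$ with $\sigma_t^2=c\tau_t$.
\end{theorem}

In particular, the moment and analyticity assumptions of \cite[Theorem 3.5]{Kahn} can be dropped.

For the long time behaviour, suppose $\gamma>0$. Let $S^0_T$ be the action with the same $a,b,\theta$ and with $\gamma$ replaced by $0$, and set
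\begin{equation}\label{eq:V}
V(\pi)=\inf\big\{S^0_{1/(2\gamma)}(\rho):\rho_0=\delta_0,\ \rho_{1/(2\gamma)}=\pi\big\}.
\end{equation}

\begin{theorem}[Long times]\label{th:long}
Assume \eqref{A} and $\gamma>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $d(\mu^n_0,K)\leq\eps_n$ almost surely, for a compact set $K\subset\cM$ and a deterministic sequence $\eps_n\to0$. For every $t_n\to\infty$, the measures $\mu^n_{t_n}$ satisfy the LDP at speed $v_n$ with good rate function $V$. This function has a unique zero, denoted by $\mu_\infty$.
\item Suppose that $\mu^n_0\to\mu_0\in\cM$ in probability. Then $\mu_t\to\mu_\infty$ as $t\to\infty$. If $T_n\geq1$ and $v_n^{-1}\log T_n\to L\in[0,\infty)$, then, in probability,
\[
\sup_{t\leq T_n}d(\mu^n_t,\mu_t)\underset{n\to\infty}{\longrightarrow}\Psi(L):=\max\{d(\pi,\mu_\infty):V(\pi)\leq L\}.
\]
\item If $\theta=0$, then $\mu_\infty=\sqrt{\mu^{\mathrm{MP}_{b/c,\sigma_\infty}}}$ with $\sigma_\infty^2=c/(2\gamma)$, $V=\cE-\cE(\mu_\infty)$, and $\Psi(L)>0$ for all $L>0$.
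\end{enumerate}
\end{theorem}

\section{Useful tools}\label{sect:tools}

\subsection{Quantile functions}

Let $\pi$ be a probability measure on $\R$ with distribution function $F$. Its quantile function $X(q)=\inf\{x:F(x)\geq q\}$ has law $\pi$ under the Lebesgue measure on $(0,1)$. If $\pi$ is symmetric, then $X(1-q)=-X(q)$ almost everywhere. If $\pi$ has no atom, then $X$ is strictly increasing and $F(X(q))=q$. If $\pi_k\to\pi$ weakly, the quantile functions satisfy
\begin{equation}\label{eq:qconv}
X_k(q_k)\to X(q)\quad\text{whenever }q_k\to q\in(0,1)\text{ and }X\text{ is continuous at }q.
\end{equation}
Let $\bar\pi$ be another probability measure, with distribution function $G$ and quantile function $Y$. Markov's inequality for the coupling $(X,Y)$ gives
\begin{equation}\label{eq:prokh}
d(\pi,\bar\pi)^3\leq\|X-Y\|^2 .
\end{equation}
For a bounded increasing $C^1$ function $h$, we have
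\begin{equation}\label{eq:double}
\frac12\|h(X)-h(Y)\|^2=\iint\Big(\one_{x<y}\big(F(x)-G(y)\big)_++\one_{y<x}\big(G(y)-F(x)\big)_+\Big)h'(x)h'(y)\,dx\,dy.
\end{equation}
Indeed, $(F(x)-G(y))_+$ is the measure of $\{q:X(q)\leq x,\ y<Y(q)\}$. By Fubini's theorem, the first term therefore contributes $\frac12\|(h(Y)-h(X))_+\|^2$, and the second term is symmetric.

\subsection{Large deviations}

A sequence of random variables $Z_n$ in a Polish space satisfies the LDP at speed $v_n\to\infty$ with good rate function $I$ if $I\geq0$ has compact sublevel sets and, for every Borel set $A$,
\[
-\inf_{\operatorname{int}A}I\leq\liminf_n\frac1{v_n}\log\PP(Z_n\in A)\leq\limsup_n\frac1{v_n}\log\PP(Z_n\in A)\leq-\inf_{\overline A}I .
\]

\begin{theorem}[{\cite[Sections 1.2, 4.1 and 4.2]{DZ}}]\label{th:DZ}
All spaces being Polish, the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $(Z_n)$ satisfies the LDP with a good rate function $I$, then $I$ is unique and $(Z_n)$ is exponentially tight.
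\item If $(Z_n)$ is exponentially tight and, for every $z$,
\[
\lim_{r\to0}\limsup_n\frac1{v_n}\log\PP(Z_n\in B(z,r))\leq-I(z)\leq\lim_{r\to0}\liminf_n\frac1{v_n}\log\PP(Z_n\in B(z,r)),
\]
then the LDP holds with good rate function $I$.
\item Let the LDP hold with good rate function $I$, and let $\Phi$ be measurable and continuous at each point of $\{I<\infty\}$. Then $\Phi(Z_n)$ satisfies the LDP with good rate function $y\mapsto\inf_{\Phi^{-1}(y)}I$. So does $\Phi_n(Z_n)$, if the maps $\Phi_n$ are continuous and converge to $\Phi$ uniformly on compact sets.
\end{enumerate}
\end{theorem}

The last assertion holds because, by (i), $\Phi_n(Z_n)$ and $\Phi(Z_n)$ are exponentially equivalent.

\subsection{Two results on random matrices}

These two theorems serve only to identify $\mu_t$ and $V$ when $\theta=0$.

\begin{theorem}[{\cite[Theorem 1.1]{Kahn}}, based on \cite{BG}]\label{th:kahn}
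For the real matrix process \eqref{eq:matrix}, suppose that $n/m\to\alpha\in(0,1]$ and that $\mu^n_0\to\mu_0\in\cM$ in probability. Then, for each $t$, $\mu^n_t$ converges in probability to the measure \eqref{eq:flow} with $\beta=1$.
\end{theorem}

\begin{theorem}[{\cite[Section 5.5]{HP}}]\label{th:HP}
Let $k>0$, $n\leq m$ and $n/m\to\alpha\in(0,1]$. Under the probability density on $\R_+^n$ proportional to $\prod_i\lambda_i^{m-n}e^{-km\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2$, the measure $\frac1n\sum_i\delta_{\lambda_i}$ satisfies the LDP at speed $n^2$. Up to an additive constant, the good rate function is
\[
\nu\mapsto\frac1\alpha\int\big(k\lambda-(1-\alpha)\log\lambda\big)\nu(d\lambda)-\iint\log|\lambda-\lambda'|\,\nu(d\lambda)\nu(d\lambda').
\]
\end{theorem}

\subsection{It\^o's formula and changes of scale}

Let $\cL_n$ and $\ell^n_t$ be given by \eqref{eq:L} and \eqref{eq:ell}, with $(a,b,\theta)$ replaced by
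\[
\Big(c_n-b_n-\theta_n+\frac{b_n}{2n},\ b_n,\ \theta_n-\frac{b_n}{2n}\Big).
\]
Since $|Df|\leq\|f''\|_\infty$, assumption \eqref{A} implies that $\ell^n_T(\cdot,f)\to\ell_T(\cdot,f)$ uniformly on $\cC_T$ for each $f\in\cD_T$.

\begin{lemma}\label{lem:ito}
If $f$ is the sum of a constant and of an element of $\cD_T$, then for $t\leq T$,
\begin{equation}\label{eq:ito}
\ell^n_t(\mu^n,f)=N^f_t:=\frac{\sqrt{\theta_n}}n\sum_{i=1}^n\int_0^tf_s'(x^i_s)\,dB^i_s,\qquad\langle N^f\rangle_t=\frac1{v_n}\int_0^t\langle\mu^n_s,(f_s')^2\rangle\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Being smooth and even, $f$ can be written $f_t(x)=g_t(x^2)$ with $g$ smooth on $[0,T]\times\R_+$. For $\lambda=x^2$, we have $2g'(\lambda)=Df(x,0)$ and $4\lambda g''(\lambda)=f''(x)-Df(x,0)$. Apply It\^o's formula to $g_t(\lambda^i_t)$, and write $\frac{\lambda^i+\lambda^j}{\lambda^i-\lambda^j}=\frac{2\lambda^i}{\lambda^i-\lambda^j}-1$. The martingale part of $\langle\mu^n_t,f_t\rangle$ is $N^f$, and its drift is
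\[
\Big\langle\mu^n_t,\ \partial_tf+\frac{\theta_n}2f''+\frac12\Big(c_n-\theta_n-b_n\frac{n-1}n\Big)Df(\cdot,0)-\gamma xf'\Big\rangle+\frac{b_n}{2n^2}\sum_{i\neq j}\frac{x^if'(x^i)-x^jf'(x^j)}{(x^i)^2-(x^j)^2}.
\]
The last summand is $\frac12(Df(x^i,x^j)+Df(x^i,-x^j))$. Adding and subtracting the terms $i=j$, and using $Df(x,-x)=Df(x,0)$, we see that the last term equals
\[
\frac{b_n}2\iint Df\,d\mu^n_t\,d\mu^n_t-\frac{b_n}{4n}\langle\mu^n_t,f''+Df(\cdot,0)\rangle .
\]
This proves the formula between two positive times. All the integrands are now bounded, so it extends to time $0$ by continuity.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\gamma>0$, $t^*\geq0$ and $\varphi(t)=e^{-2\gamma t^*}(e^{2\gamma t}-1)/(2\gamma)$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda$ solves \eqref{eq:general}, then $\tilde\lambda_{\varphi(t)}=e^{2\gamma(t-t^*)}\lambda_t$ defines a solution with the same $\theta_n,b_n,c_n$ and with $\gamma=0$. Its empirical measure is $\tilde\mu^n_{\varphi(t)}=e^{\gamma(t-t^*)}\mu^n_t$.
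\item Take $t^*=0$. If $\rho$ is driven by $u$, then $\tilde\rho_{\varphi(t)}=e^{\gamma t}\rho_t$ is driven by $\tilde u_{\varphi(t)}=e^{-\gamma t}u_t$ for the equation with $\gamma=0$.
\item For the equation with $\gamma=0$ and for $r>0$, if $\rho$ is driven by $u$ on $[0,r^2T]$, then $(r^{-1}\rho_{r^2t})_{t\leq T}$ is driven by $(ru_{r^2t})_{t\leq T}$. The two controls have the same norm.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\dot\varphi(t)=e^{2\gamma(t-t^*)}$, and the interaction in \eqref{eq:general} is invariant under dilations. The product rule then gives (i), with the Brownian motion $\tilde B_{\varphi(t)}=\int_0^t\sqrt{\dot\varphi(s)}\,dB_s$. For (ii) and (iii), use in \eqref{eq:controlled} the test functions $f_{\varphi(t)}(e^{\gamma t}x)$ and $f_{t/r^2}(x/r)$ respectively.
\end{proof}

\section{Proofs}\label{sect:proofs}

We first deduce the results of Sections 1 and \ref{sect:complex} from those of Section \ref{sect:general}, and then prove the latter in order.

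\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:life}]
By Remark \ref{rk:range}(i), assumption \eqref{A} holds with $\theta=0$, $c=\beta\kappa^2$, $b/c=\alpha$ and $v_n=nm/\kappa^2$. Theorem \ref{th:main} follows from Theorems \ref{th:control}(i), \ref{th:ldp} and \ref{th:mf}. Theorem \ref{th:long} gives Theorem \ref{th:life}, apart from the final equivalence.

If $\log T_n=o(n^2)$, the limit is $\Psi(0)=0$. Otherwise, there is $L>0$ such that $T_n\geq e^{Lv_n}$ along a subsequence, and the supremum over $[0,e^{Lv_n}]$ already tends to $\Psi(L)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:matrix}]
The first assertion holds because the eigenvalues solve \eqref{eq:beta}. For the others, take $\gamma=0$ and $M_0=\sqrt mA_n$, so that $M_1/\sqrt m$ has the law of $A_n+\kappa G_n/\sqrt m$. Apply Theorem \ref{th:DZ}(iii) to the maps $\rho\mapsto\rho_1$ and $\rho\mapsto\rho_1(U\cup-U)$. By Theorem \ref{th:control}(ii), the second map is continuous at every path of finite action.
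\end{proof}

\begin{proof}[Proof of Theorem \ref{th:control}]
\emph{Step 1: the action.} Note that $\int_0^T\langle\rho_t,(f'_t)^2\rangle dt=\|f'(X)\|_T^2$. If $\rho$ is driven by $u$, then $\ell_T(\rho,f)\leq\frac12\|f'(X)\|_T^2+\frac12\|u\|_T^2$, so $S_T(\rho)\leq\frac12\|u\|_T^2$.

Conversely, suppose that $S_T(\rho)<\infty$. Optimizing over the multiples of $f$ in \eqref{eq:S} gives
\[
|\ell_T(\rho,f)|\leq\sqrt{2S_T(\rho)}\,\|f'(X)\|_T .
\]
Thus $f'(X)\mapsto\ell_T(\rho,f)$ is a well defined bounded linear form on a subspace of the Hilbert space of controls. By the Riesz theorem, it is represented by a control $u$ with $\|u\|_T^2\leq2S_T(\rho)$. This proves (i).

\smallskip
\emph{Step 2: reductions.} Multiply $f$ in \eqref{eq:controlled} by smooth monotone functions of time converging to $\one_{[0,t]}$. Since $\rho$ is continuous, we find that \eqref{eq:controlled} holds with $T$ replaced by any $t\leq T$. Both sides vanish by symmetry when $f$ is odd in $x$, so the parity condition can be dropped.

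By Lemma \ref{lem:scale}(ii), it suffices to prove (ii) and (iii) for $\gamma=0$, which we now assume. For a smooth function $P$ with $P$ and $P'$ bounded, set
\begin{align*}
\cA_t(P)={}&\frac b2\iint\frac{P(x)-P(y)}{x-y}\,\rho_t(dx)\rho_t(dy)+\frac a2\int\frac{P(x)-P(0)}x\,\rho_t(dx)\\
&+\frac\theta2\int P'\,d\rho_t+\int_0^1P(X_t)\,u_t\,dq,
\end{align*}
the quotients being extended by continuity. By a spatial cutoff and dominated convergence,
\begin{equation}\label{eq:weak}
\langle\rho_t,f\rangle=\langle\rho_0,f\rangle+\int_0^t\cA_s(f')\,ds
\end{equation}
for every smooth $f:\R\to\R$ such that $f$, $f'$ and $f''$ are bounded.

\smallskip
\emph{Step 3: absence of atoms.} Suppose that $\rho_t(\{x_0\})=p>0$ for some $t>0$. For $0<r\leq\sqrt t$ and $s\in[0,1]$, let $\pi^r_s$ be the image of $\rho_{t-r^2s}$ under $x\mapsto(x-x_0)/r$. For $g\in C_c^\infty(\R)$, equation \eqref{eq:weak} with $f=g((\cdot-x_0)/r)$ gives
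\[
\langle\pi^r_s,g\rangle=\langle\pi^r_0,g\rangle-\frac12\int_0^s\Big(b\iint Dg\,d\pi^r_{s'}d\pi^r_{s'}+\big\langle\pi^r_{s'},\,aDg(\cdot,-x_0/r)+\theta g''\big\rangle\Big)ds'+o(1).
\]
The error comes from the control. By the Cauchy--Schwarz inequality, it is at most $\|g'\|_\infty\big(\int_{t-r^2}^t\|u_s\|^2ds\big)^{1/2}$, which tends to $0$ with $r$. The integrand is bounded by $(a+b+\theta)\|g''\|_\infty$.

By a diagonal extraction, there is a sequence $r\to0$ along which $\pi^r_s$ converges vaguely for every rational $s$. By the two bounds above, it then converges vaguely for every $s\in[0,1]$, to a subprobability measure $\pi_s$. Moreover $\pi_0=p\delta_0$. The function $Dg$ is continuous on $\R^2$ and vanishes at infinity, so we can pass to the limit:
\begin{equation}\label{eq:blowup}
\langle\pi_s,g\rangle=pg(0)-\frac12\int_0^s\Big(b\iint Dg\,d\pi_{s'}d\pi_{s'}+\big\langle\pi_{s'},\,a\one_{x_0=0}Dg(\cdot,0)+\theta g''\big\rangle\Big)ds'.
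\end{equation}
In particular $|\langle\pi_s,g\rangle-pg(0)|\leq(a+b+\theta)s\|g''\|_\infty$. Hence $\pi_s\to p\delta_0$ vaguely as $s\to0$. Applying the same bound to $g=\chi(\cdot/k)$, with $\chi$ a cutoff function and $k\to\infty$, we get $\pi_s(\R)=p$ for all $s$.

Now choose $g$ with $g\leq g(0)=1$ and $g''(0)=-2$. Then \eqref{eq:blowup} yields, as $s\to0$,
\[
p\geq\langle\pi_s,g\rangle=p+s\big(bp^2+a\one_{x_0=0}\,p+\theta p\big)+o(s).
\]
This is impossible because $a\geq0$ and $b+\theta>0$, which proves (ii).

\smallskip
\emph{Step 4: derivative of a regularized distance.} Let $\bar\cA_t$ be the analogue of $\cA_t$ for $(\bar\rho,\bar u)$. Fix $R>0$ and let $h(x)=R\tanh(x/R)$. Then
\[
|h|\leq R,\qquad0<h'\leq1,\qquad|h''|\leq1/R,
\]
and $h',h''$ are integrable. Let $k_\eps$ be the centered Gaussian density of variance $\eps^2$. Denote by $F_t,G_t$ the distribution functions of $k_\eps*\rho_t$ and $k_\eps*\bar\rho_t$, and by $X^\eps_t,Y^\eps_t$ their quantile functions. The map $\psi_t=G_t^{-1}\circ F_t$ is an odd increasing smooth diffeomorphism of $\R$, and $\psi_t(X^\eps_t)=Y^\eps_t$. Put
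\[
\Delta^\eps(t)=\tfrac12\|h(X^\eps_t)-h(Y^\eps_t)\|^2,\qquad\Delta(t)=\tfrac12\|h(X_t)-h(Y_t)\|^2,
\]
\[
p_t=(h-h\circ\psi_t)\,h',\qquad\bar p_t=(h-h\circ\psi_t^{-1})\,h',\qquad P_t=k_\eps*p_t,\qquad\bar P_t=k_\eps*\bar p_t .
\]
The function $p_t$ is odd and satisfies $|p_t|\leq2Rh'$. Its derivative
\[
p_t'=(h')^2-h'\,(h\circ\psi_t)'+(h-h\circ\psi_t)\,h''
\]
is integrable and at most $3$, since $h\circ\psi_t$ is bounded and increasing. The same holds for $\bar p_t$. Therefore $P_t'=k_\eps*p_t'$, $\bar P_t'=k_\eps*\bar p_t'$, and
\begin{equation}\label{eq:onesided}
P_t(0)=\bar P_t(0)=0,\qquad|P_t|,|\bar P_t|\leq2R,\qquad P_t',\bar P_t'\leq3 .
\end{equation}

By \eqref{eq:weak}, $F_t(x)$ and $G_t(y)$ are absolutely continuous in $t$, with derivatives
\[
\dot F_t(x)=-\cA_t(k_\eps(x-\cdot)),\qquad\dot G_t(y)=-\bar\cA_t(k_\eps(y-\cdot)).
\]
These are bounded by $C_\eps(1+\|u_t\|+\|\bar u_t\|)$, uniformly in $x$ and $y$. Also, $F_t(x)>G_t(y)$ if and only if $y<\psi_t(x)$. Formula \eqref{eq:double}, the chain rule for the positive part and Fubini's theorem thus show that $\Delta^\eps$ is absolutely continuous and that, for almost every $t$,
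\begin{align}
\frac{d\Delta^\eps}{dt}&=\iint\big(\one_{x<y<\psi_t(x)}-\one_{\psi_t(x)<y<x}\big)\big(\dot F_t(x)-\dot G_t(y)\big)h'(x)h'(y)\,dx\,dy\nonumber\\
&=-\int p_t\dot F_t\,dx-\int\bar p_t\dot G_t\,dy=\cA_t(P_t)+\bar\cA_t(\bar P_t).\label{eq:deriv}
\end{align}

Let $t>0$, and drop the index $t$. By Step 3, $X$ and $Y$ are strictly increasing. By symmetry, both have the sign of $q-\frac12$ for $q\neq\frac12$. The right-hand side of \eqref{eq:deriv} can therefore be written
\begin{equation}\label{eq:four}
\frac b2\iint\Lambda^\eps_1\,dq\,dq'+\frac a2\int\Lambda^\eps_2\,dq+\frac\theta2\int\Lambda^\eps_3\,dq+\int\big(P(X)u+\bar P(Y)\bar u\big)dq,
\end{equation}
where
\[
\Lambda_1^\eps=\frac{P(X(q))-P(X(q'))}{X(q)-X(q')}+\frac{\bar P(Y(q))-\bar P(Y(q'))}{Y(q)-Y(q')},
\]
\[
\Lambda_2^\eps=\frac{P(X)}X+\frac{\bar P(Y)}Y,\qquad\Lambda_3^\eps=p'(X^\eps)+\bar p'(Y^\eps).
\]
For the third term we used $\langle\rho,k_\eps*p'\rangle=\langle k_\eps*\rho,p'\rangle$. By \eqref{eq:onesided}, $\Lambda^\eps_1\leq6$ and $\Lambda^\eps_2\leq6$. Moreover, for $y=\psi(x)$,
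\[
p'(x)+\bar p'(y)=h'(x)^2+h'(y)^2-h'(x)h'(y)\Big(\psi'(x)+\frac1{\psi'(x)}\Big)+\big(h(x)-h(y)\big)\big(h''(x)-h''(y)\big).
\]
Since $\psi'+1/\psi'\geq2$, we obtain $\Lambda^\eps_3\leq e_R(X^\eps,Y^\eps)$, where
\[
e_R(x,y)=\big(h'(x)-h'(y)\big)^2+|h(x)-h(y)|\,|h''(x)-h''(y)|\in[0,5].
\]

\smallskip
\emph{Step 5: the limit $\eps\to0$.} By \eqref{eq:qconv}, $X^\eps_t\to X_t$ and $Y^\eps_t\to Y_t$ almost everywhere, so $\Delta^\eps(t)\to\Delta(t)$ for every $t\geq0$. Fix $t>0$ and a continuity point $q$ of both $X=X_t$ and $Y=Y_t$. Since $\rho_t$ has no atom, $F_t(X(q)+\eps z)\to q$ for every $z\in\R$. By \eqref{eq:qconv} again,
\[
\psi_t(X(q)+\eps z)=Y^\eps\big(F_t(X(q)+\eps z)\big)\longrightarrow Y(q).
\]
We insert this in $P(X(q))=\int p(X(q)+\eps z)k_1(z)\,dz$, and argue in the same way for $\bar P$. By dominated convergence, for almost every $q$,
\[
P(X)\to\xi:=\big(h(X)-h(Y)\big)h'(X),\qquad\bar P(Y)\to\bar\xi:=\big(h(Y)-h(X)\big)h'(Y).
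\]
Hence $\Lambda^\eps_1$ and $\Lambda^\eps_2$ converge almost everywhere to
\[
\Lambda_1=\frac{\xi(q)-\xi(q')}{X(q)-X(q')}+\frac{\bar\xi(q)-\bar\xi(q')}{Y(q)-Y(q')}\leq6,\qquad\Lambda_2=\frac\xi X+\frac{\bar\xi}Y\leq6 .
\]
As $a,b,\theta\geq0$, we may bound \eqref{eq:four} from above by replacing $\Lambda_1^\eps,\Lambda_2^\eps$ with their positive parts and $\Lambda_3^\eps$ with $e_R(X^\eps,Y^\eps)$. We integrate in time and use dominated convergence, then the Cauchy--Schwarz inequality for the control term. This gives
\begin{equation}\label{eq:gronwall}
\Delta(t)\leq\Delta(0)+\omega_R+\int_0^t\sqrt{2\Delta(s)}\,g_R(s)\,ds,
\end{equation}
where $g_R(s)=\|h'(X_s)u_s-h'(Y_s)\bar u_s\|$ and
\[
\omega_R=\int_0^T\Big(\frac b2\iint(\Lambda_1)_+\,dq\,dq'+\frac a2\int(\Lambda_2)_+\,dq+\frac\theta2\int e_R(X_s,Y_s)\,dq\Big)ds .
\]
The square root form of Gronwall's lemma, applied to \eqref{eq:gronwall}, and the bound $h'\leq1$ yield
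\begin{equation}\label{eq:preR}
\|h(X_t)-h(Y_t)\|\leq\big(\|X_0-Y_0\|^2+2\omega_R\big)^{1/2}+\int_0^tg_R(s)\,ds .
\end{equation}

\smallskip
\emph{Step 6: the limit $R\to\infty$.} Pointwise, $h(x)\to x$, $h'\to1$ and $h''\to0$. Thus $e_R\to0$, $\xi\to X-Y$ and $\bar\xi\to Y-X$. Consequently $\Lambda_j\to2-r_j-1/r_j$ almost everywhere for $j=1,2$, where
\[
r_1=\frac{Y(q)-Y(q')}{X(q)-X(q')}>0,\qquad r_2=\frac{Y(q)}{X(q)}>0 .
\]
These limits are nonpositive. The integrands in $\omega_R$ are bounded uniformly in $R$, so $\omega_R\to0$. By dominated convergence, $\int_0^tg_R\to\int_0^t\|u_s-\bar u_s\|ds$. Fatou's lemma on the left-hand side of \eqref{eq:preR} now gives \eqref{eq:contraction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ldp}]
We check the conditions of Theorem \ref{th:DZ}(ii). Since $(\theta_n)$ is bounded, $v_n\geq n/C$ for a constant $C$.

\smallskip
\emph{Step 1: exponential tightness.} By \eqref{eq:ito} and the exponential martingale inequality,
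\begin{equation}\label{eq:bernstein}
\PP\Big(\sup_{s\leq t\leq s+\delta}|N^f_t-N^f_s|\geq\eta\Big)\leq2\exp\Big(-\frac{v_n\eta^2}{2\delta\|f'\|_\infty^2}\Big).
\end{equation}
Fix $L>0$. By Theorem \ref{th:DZ}(i), there is a compact set $K_0\subset\cM$ such that $\PP(\mu^n_0\notin K_0)\leq e^{-Lv_n}$ for large $n$.

Let $g$ be smooth, even and nondecreasing on $\R_+$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $f=g(\cdot/R)$, we have $xf'\geq0$ and $\|f'\|_\infty\leq C/R$. Hence $\cL_n(\pi,f)\leq C/R^2$ uniformly in $n$ and $\pi$. On the event $\{\mu^n_0\in K_0\}$, Lemma \ref{lem:ito} gives
\[
\sup_{t\leq T}\mu^n_t(|x|>2R)\leq\sup_{\pi\in K_0}\pi(|x|>R)+\frac{CT}{R^2}+\sup_{t\leq T}|N^f_t| .
\]
By \eqref{eq:bernstein}, for each $k\geq1$ we can therefore choose $R_k$ such that, for all $n$,
\[
\PP\Big(\mu^n_0\in K_0,\ \sup_{t\leq T}\mu^n_t(|x|>2R_k)>\frac1k\Big)\leq e^{-kLv_n}.
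\]

Let $(f_j)$ be a sequence of even functions in $C_c^\infty(\R)$, uniformly dense among the even continuous functions vanishing at infinity. For each $j$, $\cL_n(\pi,f_j)$ is bounded uniformly in $n$ and $\pi$. Applying \eqref{eq:bernstein} on the intervals of a fine partition of $[0,T]$, we find $\delta_k>0$ such that, for all $n$,
\[
\PP\Big(\max_{j\leq k}\ \sup_{|t-s|\leq\delta_k}|\langle\mu^n_t-\mu^n_s,f_j\rangle|>\frac1k\Big)\leq e^{-kLv_n}.
\]
By the theorems of Prokhorov and Arzel\`a--Ascoli, the paths for which both suprema are at most $1/k$ for every $k$ form a compact subset of $\cC_T$. For large $n$, its complement has probability at most $e^{-Lv_n}+2\sum_{k\geq1}e^{-kLv_n}$.

\smallskip
\emph{Step 2: upper bound.} For $f\in\cD_T$, let $S_T(\rho,f)$ be the expression in braces in \eqref{eq:S}. It is continuous in $\rho$. By \eqref{eq:ito}, up to a deterministic error tending to $0$, $S_T(\mu^n,f)$ equals $N^f_T-\frac{v_n}2\langle N^f\rangle_T$. Moreover,
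\[
\EE\Big[\exp\Big(v_nN^f_T-\frac{v_n^2}2\langle N^f\rangle_T\Big)\,\Big|\,\mathcal F_0\Big]=1 .
\]
It follows that
\[
\PP(\mu^n\in B(\rho,r))\leq\PP\big(d(\mu^n_0,\rho_0)\leq r\big)\exp\Big(-v_n\inf_{B(\rho,r)}S_T(\cdot,f)+o(v_n)\Big).
\]
Let $n\to\infty$, then $r\to0$, using the lower semicontinuity of $I_0$, and optimize over $f$. This gives the local upper bound with rate $I(\rho)$.

\smallskip
\emph{Step 3: forcing the ranks.} We prove the following claim. \emph{Under \eqref{H}, every control $u$ drives a path $\rho$ with $\rho_0=\mu_0$, and for all $r>0$,}
\begin{equation}\label{eq:lower}
\liminf_n\frac1{v_n}\log\PP(\mu^n\in B(\rho,r))\geq-\frac12\|u\|_T^2 .
\end{equation}
Let $J_i=(\frac12+\frac{i-1}{2n},\frac12+\frac i{2n})$, and set
\[
u^i_t=2n\int_{J_i}u_t(q)\,dq,\qquad w_n=\frac1{\theta_n}\sum_{i=1}^n\int_0^T(u^i_t)^2dt,\qquad Z_n=\exp\Big(\frac1{\sqrt{\theta_n}}\sum_{i=1}^n\int_0^Tu^i_t\,dB^i_t-\frac{w_n}2\Big).
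\]
Jensen's inequality gives $w_n\leq v_n\|u\|_T^2$. The $u^i$ are deterministic, so $\QQ_n=Z_n\PP$ is a probability measure. Under $\QQ_n$, the processes $\hat B^i_t=B^i_t-\theta_n^{-1/2}\int_0^tu^i_sds$ are independent Brownian motions on $[0,T]$, and $\log Z_n$ is Gaussian with mean $w_n/2$ and variance $w_n$.

Since $\EE Z_n^2=e^{w_n}$, we have $\QQ_n(A)^2\leq\PP(A)\,e^{v_n\|u\|_T^2}$ for every event $A$. By Step 1, the laws of $\mu^n$ under $\QQ_n$ are therefore tight.

The quantile function $X^n_t$ of $\mu^n_t$ equals $x^i_t$ on $J_i$. For $f\in\cD_T$, this gives the exact identity
\[
\frac1n\sum_{i=1}^nf_t'(x^i_t)\,u^i_t=\int_0^1f_t'(X^n_t(q))\,u_t(q)\,dq .
\]
Let $\Gamma_f(\rho)$ be the left-hand side of \eqref{eq:controlled} minus its right-hand side. By this identity and \eqref{eq:ito},
\[
\Gamma_f(\mu^n)=\frac{\sqrt{\theta_n}}n\sum_{i=1}^n\int_0^Tf_t'(x^i_t)\,d\hat B^i_t+o(1),
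\]
with a uniform error. The stochastic integral has variance at most $T\|f'\|_\infty^2/v_n$ under $\QQ_n$, so $\EE_{\QQ_n}|\Gamma_f(\mu^n)|\to0$.

By \eqref{eq:qconv} and dominated convergence, $\Gamma_f$ is bounded and continuous on $\cC_T$. Thus $\Gamma_f=0$ almost surely under any limit point of the laws of $\mu^n$. Let $f$ range over a countable subset of $\cD_T$ which is dense for the norm $\|f\|_{C^2}+\|xf'\|_\infty$. We conclude that every limit point is carried by the paths which start from $\mu_0$ and are driven by $u$. Such a path $\rho$ therefore exists, and it is unique by Theorem \ref{th:control}(iii). Hence $\QQ_n(\mu^n\in B(\rho,r))\to1$.

Finally, for $L>\frac12\|u\|_T^2$,
\[
\PP(\mu^n\in B(\rho,r))\geq e^{-Lv_n}\,\QQ_n\big(\mu^n\in B(\rho,r),\ \log Z_n\leq Lv_n\big).
\]
The last probability tends to $1$ by Chebyshev's inequality, and \eqref{eq:lower} follows.

\smallskip
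\emph{Step 4: lower bound.} Let $I(\rho)<\infty$. By Theorem \ref{th:control}(i), $\rho$ is driven by a control $u$ with $\frac12\|u\|_T^2=S_T(\rho)$. If $\eps_n\to0$ slowly enough, the events $\Omega_n=\{d(\mu^n_0,\rho_0)\leq\eps_n\}$ satisfy $\liminf v_n^{-1}\log\PP(\Omega_n)\geq-I_0(\rho_0)$. By \eqref{eq:restart}, Step 3 applies under $\PP(\,\cdot\,|\Omega_n)$ with $\mu_0=\rho_0$. By uniqueness, the path that it produces is $\rho$. This gives the local lower bound with rate $I(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mf}]
Assume first \eqref{H}. The good rate function of Theorem \ref{th:ldp} has a zero. By Theorem \ref{th:control}, its zeros are the paths starting from $\mu_0$ and driven by $0$, and there is only one. By uniqueness, these paths are consistent as $T$ varies, which defines $(\mu_t)_{t\geq0}$.

Let $\rho_0=\mu_0$ and $S_T(\rho)<\infty$, and let $u$ be an optimal control for $\rho$. By \eqref{eq:prokh}, \eqref{eq:contraction} and the Cauchy--Schwarz inequality,
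\[
d(\rho_t,\mu_t)^3\leq\Big(\int_0^te^{-\gamma(t-s)}\|u_s\|\,ds\Big)^2\leq2\tau_TS_T(\rho),\qquad t\leq T.
\]
The large deviation upper bound now gives \eqref{eq:rate}.

If $\mu^n_0\to\mu_0$ in probability, there is a deterministic sequence $\eps_n\to0$ such that $\Omega_n=\{d(\mu^n_0,\mu_0)\leq\eps_n\}$ has probability tending to $1$. We apply the above under $\PP(\,\cdot\,|\Omega_n)$ and obtain convergence in probability. If $\mu^n_0\to\mu_0$ almost surely, $\eps_n$ can be chosen so that, almost surely, $\Omega_n$ holds for all large $n$. By \eqref{eq:rate} and $v_n\geq n/C$, the probabilities of the events $\Omega_n\cap\{\sup_{t\leq T}d(\mu^n_t,\mu_t)\geq\eps\}$ are summable, and the Borel--Cantelli lemma applies.

Suppose now that $\theta=0$, so that $b/c\in(0,1]$. As in \cite{Kahn}, we identify the limit through a matrix model. The flow $(\mu_t)$ depends only on $a,b,\gamma$ and $\mu_0$. The real matrix process with $\kappa^2=c$, $n/m\to b/c$ and suitable deterministic diagonal matrices $M_0$ has the same limiting data. Theorem \ref{th:kahn} gives the formula.
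\end{proof}

\begin{proof}[Proof of Theorem \ref{th:long}]
\emph{Step 1: proof of (i).} Apply Lemma \ref{lem:scale}(i) with $t^*=t_n$. This gives solutions with $\gamma=0$ such that
\begin{equation}\label{eq:window}
\tilde\mu^n_0=e^{-\gamma t_n}\mu^n_0,\qquad\mu^n_{t_n+s}=e^{-\gamma s}\,\tilde\mu^n_{(e^{2\gamma s}-e^{-2\gamma t_n})/(2\gamma)}\quad(s\geq0).
\end{equation}
Dilations of ratio at most $1$ do not increase $d$, and $K$ is tight. Hence
\[
d(\tilde\mu^n_0,\delta_0)\leq\eps_n+\sup_{\pi\in K}d(e^{-\gamma t_n}\pi,\delta_0)\longrightarrow0 .
\]
Thus $\tilde\mu^n$ satisfies \eqref{H} with limit $\delta_0$, and Theorem \ref{th:ldp} applies to it. The maps $\rho\mapsto\rho_{(1-e^{-2\gamma t_n})/(2\gamma)}$ converge to $\rho\mapsto\rho_{1/(2\gamma)}$ uniformly on compact subsets of $\cC_{1/(2\gamma)}$. By \eqref{eq:window} and Theorem \ref{th:DZ}(iii), $\mu^n_{t_n}$ satisfies the LDP with good rate function $V$. The infimum in \eqref{eq:V} is attained when it is finite. By Theorem \ref{th:control}, $V$ therefore has exactly one zero $\mu_\infty$, the value at time $1/(2\gamma)$ of the uncontrolled flow with $\gamma=0$ started from $\delta_0$.

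\smallskip
\emph{Step 2: two complements.} In the setting of (i), for every closed set $F\subset\cM$,
\begin{equation}\label{eq:hit}
\limsup_n\frac1{v_n}\log\PP\big(\mu^n_{t_n+s}\in F\text{ for some }s\in[0,1]\big)\leq-\inf_FV .
\end{equation}
To see this, let $T'=e^{2\gamma}/(2\gamma)$ and define $\Phi:\cC_{T'}\to\cC_1$ by $\Phi(\rho)_s=e^{-\gamma s}\rho_{e^{2\gamma s}/(2\gamma)}$. As in Step 1, $(\mu^n_{t_n+s})_{s\leq1}$ satisfies the same LDP as $\Phi(\tilde\mu^n)$. If $\rho_0=\delta_0$, then Theorem \ref{th:control}(i) and Lemma \ref{lem:scale}(iii) with $r=e^{\gamma s}$ give $V(\Phi(\rho)_s)\leq S^0_{T'}(\rho)$ for all $s\in[0,1]$. The set of paths which visit $F$ is closed, and \eqref{eq:hit} follows.

Next, write $K_L=\{V\leq L\}$, which is compact. We claim that
\begin{equation}\label{eq:dense}
\{V<L\}\text{ is dense in }K_L\text{ for every }L>0.
\end{equation}
Let $\pi\in K_L$, and let $u$ be an optimal control for an optimal path in \eqref{eq:V}. Apply Step 3 of the proof of Theorem \ref{th:ldp} to $\tilde\mu^n$. For $0<\eta<1$, it shows that the control $(1-\eta)u$ drives a path from $\delta_0$, for the equation with $\gamma=0$. Its endpoint $\pi^\eta$ satisfies $V(\pi^\eta)\leq(1-\eta)^2L<L$. By \eqref{eq:contraction} and \eqref{eq:prokh}, $\pi^\eta\to\pi$ as $\eta\to0$.

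\smallskip
\emph{Step 3: upper bound in (ii).} Conditioning on the events $\Omega_n$ of the previous proof, we may assume \eqref{H}. By Theorem \ref{th:mf}, if $s_n\to\infty$ slowly enough, then $\log s_n=o(v_n)$ and
\begin{equation}\label{eq:short}
\sup_{t\leq s_n}d(\mu^n_t,\mu_t)\to0\quad\text{in probability.}
\end{equation}
For every $t_n\to\infty$ with $t_n\leq s_n$, part (i) and \eqref{eq:short} give $\mu_{t_n}\to\mu_\infty$. Any unbounded set of times contains the values of such a sequence for large $n$, repetitions being allowed. Hence $\mu_t\to\mu_\infty$ as $t\to\infty$.

Let $\eps>0$ and $F=\{\pi:d(\pi,K_L)\geq\eps\}$. Since $V$ is good, $\inf_FV>L$. Fix $L'$ with $L<L'<\inf_FV$. The bound \eqref{eq:hit} holds for every sequence $t_n\geq s_n$, so it holds uniformly over starting times $t\geq s_n$. A union bound over unit intervals gives, for large $n$,
\[
\PP\big(\mu^n_t\in F\text{ for some }t\in[s_n,T_n]\big)\leq(T_n+1)e^{-L'v_n}\longrightarrow0 .
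\]
Thus, with the convention $\sup\emptyset=0$,
\begin{equation}\label{eq:longsup}
\sup_{s_n\leq t\leq T_n}d(\mu^n_t,K_L)\to0\quad\text{in probability.}
\end{equation}
Together with \eqref{eq:short} and $\mu_t\to\mu_\infty$, this shows that $\sup_{t\leq T_n}d(\mu^n_t,\mu_t)\leq\Psi(L)+\eps$ with probability tending to $1$.

\smallskip
\emph{Step 4: lower bound in (ii).} Since $\Psi(0)=0$, we may suppose $L>0$. The set $K=K_L\cup\{\mu_t:t\geq0\}$ is compact. By \eqref{eq:short} and \eqref{eq:longsup}, there is a deterministic sequence $\eta_n\to0$ such that the event
\[
E_n=\Big\{\sup_{t\leq T_n}d(\mu^n_t,K)\leq\eta_n\Big\}
\]
has probability tending to $1$. Fix $\eps>0$, $\pi\in\cM$ and $L'$ with $V(\pi)<L'<L$. Let $k_n=\lfloor T_n/s_n\rfloor$, and for $0\leq k\leq k_n$ set
\[
A_{n,k}=\big\{d(\mu^n_{js_n},K)\leq\eta_n\text{ for }0\leq j\leq k\big\}\cap\big\{d(\mu^n_{js_n},\pi)\geq\eps\text{ for }1\leq j\leq k\big\}\in\mathcal F_{ks_n}.
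\]
For each large $n$, among the indices $k<k_n$ with $\PP(A_{n,k})>0$, choose one which minimizes
\[
\PP\big(d(\mu^n_{(k+1)s_n},\pi)<\eps\,\big|\,A_{n,k}\big).
\]
By \eqref{eq:restart}, the processes restarted at time $ks_n$ under these conditional laws form a sequence of solutions. Their initial measures lie within $\eta_n$ of $K$. By (i) with $t_n=s_n$, the minimum is at least $e^{-L'v_n}$ for large $n$. Therefore
\[
\PP(A_{n,k_n})\leq\big(1-e^{-L'v_n}\big)^{k_n}\longrightarrow0,
\]
because $v_n^{-1}\log k_n\to L>L'$.

On $E_n\setminus A_{n,k_n}$, there is a time $t\in[s_n,T_n]$ with $d(\mu^n_t,\pi)<\eps$. Since $\mu_t\to\mu_\infty$, it follows that
\[
\sup_{t\leq T_n}d(\mu^n_t,\mu_t)\geq d(\pi,\mu_\infty)-2\eps
\]
with probability tending to $1$. By \eqref{eq:dense}, $d(\pi,\mu_\infty)$ can be taken arbitrarily close to $\Psi(L)$. This proves (ii).

\smallskip
\emph{Step 5: proof of (iii).} The function $V$ depends only on $a,b$ and $\gamma$, so we may compute it on a matrix model. Take the complex matrix process without confinement, with $M_0=0$, $2\kappa^2=c$ and $n/m\to\alpha=b/c$. By Theorems \ref{th:ldp} and \ref{th:DZ}(iii), its empirical measure at time $1/(2\gamma)$ satisfies the LDP at speed $nm/\kappa^2$ with rate function $V$. Theorem \ref{th:mf} gives the formula for its limit $\mu_\infty$, since $\delta_0$ is neutral for $\boxplus_\alpha$.

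At that time, the eigenvalues have the density of Theorem \ref{th:HP} with $k=\gamma/\kappa^2$. Passing from the speed $n^2$ to $nm/\kappa^2$ multiplies the rate function by $\alpha\kappa^2=b/2$. Up to a constant, it becomes
\[
\int\Big(\gamma\lambda-\frac a2\log\lambda\Big)\nu(d\lambda)-\frac b2\iint\log|\lambda-\lambda'|\,\nu(d\lambda)\nu(d\lambda')=\cE(\sqrt\nu),
\]
where we used $\log|x^2-y^2|=\log|x-y|+\log|x+y|$. The map $\nu\mapsto\sqrt\nu$ is a homeomorphism onto $\cM$, and rate functions are unique. Hence $V=\cE-\cE(\mu_\infty)$.

Finally, $\int x^2d\mu_\infty=c/(2\gamma)$ and $a+b=c$, so that
\[
V(r\mu_\infty)=\frac c2\big(r^2-1-2\log r\big),\qquad r>0.
\]
For $L>0$, the set $K_L$ thus contains $r\mu_\infty\neq\mu_\infty$ for all $r\neq1$ close to $1$, and $\Psi(L)>0$.
\end{proof}

\begin{thebibliography}{DSVZ16}

\bibitem[BAG97]{BAG} G. Ben Arous and A. Guionnet, \emph{Large deviations for Wigner's law and Voiculescu's non-commutative entropy}, Probab. Theory Related Fields \textbf{108} (1997).

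\bibitem[BG09]{BG} F. Benaych-Georges, \emph{Rectangular random matrices, related convolution}, Probab. Theory Related Fields \textbf{144} (2009).

\bibitem[BLS26]{BLS} C. Bertucci, P.-L. Lions and P. E. Souganidis, \emph{Optimal control of the Dyson equation}, arXiv:2610.06460.

\bibitem[Bru89]{Bru89} M.-F. Bru, \emph{Diffusions of perturbed principal component analysis}, J. Multivariate Anal. \textbf{29} (1989).

\bibitem[Bru91]{Bru91} M.-F. Bru, \emph{Wishart processes}, J. Theoret. Probab. \textbf{4} (1991).

\bibitem[CDG01]{CDG} T. Cabanal-Duvillard and A. Guionnet, \emph{Large deviations upper bounds for the laws of matrix-valued processes and non-communicative entropies}, Ann. Probab. \textbf{29} (2001).

\bibitem[CFP12]{CFP} J. A. Carrillo, L. C. F. Ferreira and J. C. Precioso, \emph{A mass-transportation approach to a one dimensional fluid mechanics model with nonlocal velocity}, Adv. Math. \textbf{231} (2012).

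\bibitem[CL97]{CL} E. C\'epa and D. L\'epingle, \emph{Diffusing particles with electrostatic repulsion}, Probab. Theory Related Fields \textbf{107} (1997).

\bibitem[Dem09]{Dem} N. Demni, \emph{Radial Dunkl processes: existence, uniqueness and hitting time}, C. R. Math. Acad. Sci. Paris \textbf{347} (2009).

\bibitem[DG87]{DG} D. A. Dawson and J. G\"artner, \emph{Large deviations from the McKean--Vlasov limit for weakly interacting diffusions}, Stochastics \textbf{20} (1987).

\bibitem[DSVZ16]{DSVZ} A. Dembo, M. Shkolnikov, S. R. S. Varadhan and O. Zeitouni, \emph{Large deviations for diffusions interacting through their ranks}, Comm. Pure Appl. Math. \textbf{69} (2016).

\bibitem[DZ98]{DZ} A. Dembo and O. Zeitouni, \emph{Large deviations techniques and applications}, second ed., Springer, 1998.

\bibitem[FG23]{FG} B. Fehrman and B. Gess, \emph{Non-equilibrium large deviations and parabolic-hyperbolic PDE with irregular drift}, Invent. Math. \textbf{234} (2023).

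\bibitem[Fon04]{Fon} J. Fontbona, \emph{Uniqueness for a weak nonlinear evolution equation and large deviations for diffusing particles with electrostatic repulsion}, Stochastic Process. Appl. \textbf{112} (2004).

\bibitem[FW98]{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random perturbations of dynamical systems}, second ed., Springer, 1998.

\bibitem[GH21]{GH} A. Guionnet and J. Huang, \emph{Large deviations asymptotics of rectangular spherical integral}, arXiv:2106.07146.

\bibitem[GM14]{GM} P. Graczyk and J. Ma{\l}ecki, \emph{Strong solutions of non-colliding particle systems}, Electron. J. Probab. \textbf{19} (2014).

\bibitem[GZ02]{GZ} A. Guionnet and O. Zeitouni, \emph{Large deviations asymptotics for spherical integrals}, J. Funct. Anal. \textbf{188} (2002); addendum, \textbf{216} (2004).

\bibitem[Hel84]{Hel} S. Helgason, \emph{Groups and geometric analysis}, Academic Press, 1984.

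\bibitem[HP00]{HP} F. Hiai and D. Petz, \emph{The semicircle law, free random variables and entropy}, American Mathematical Society, 2000.

\bibitem[JK22]{JK} B. Jourdain and E. Kahn, \emph{Strong solutions to a beta-Wishart particle system}, J. Theoret. Probab. \textbf{35} (2022).

\bibitem[JR13]{JR} B. Jourdain and J. Reygner, \emph{Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation}, Stoch. Partial Differ. Equ. Anal. Comput. \textbf{1} (2013).

\bibitem[Kah20]{Kahn} E. Kahn, \emph{Wishart processes: mean-field limit, long time behavior, and free probability}, arXiv:2009.09874.

\bibitem[KO01]{KO} W. K\"onig and N. O'Connell, \emph{Eigenvalues of the Laguerre process as non-colliding squared Bessel processes}, Electron. Comm. Probab. \textbf{6} (2001).

\bibitem[Ma{\l}26]{Mal} J. Ma{\l}ecki, \emph{Generalized Bessel--Dunkl diffusions}, arXiv:2605.23529.

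\bibitem[MP22]{MP} J. Ma{\l}ecki and J. L. P\'erez, \emph{Universality classes for general random matrix flows}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{58} (2022).

\bibitem[Pes26]{Pes} V. Pesce, \emph{Large deviations for mean field particle systems via analysis on spaces of measures}, arXiv:2610.06333.

\bibitem[RS93]{RS} L. C. G. Rogers and Z. Shi, \emph{Interacting Brownian particles and the Wigner law}, Probab. Theory Related Fields \textbf{95} (1993).

\bibitem[SYY20]{SYY} J. Song, J. Yao and W. Yuan, \emph{High-dimensional limits of eigenvalue distributions for general Wishart process}, Ann. Appl. Probab. \textbf{30} (2020).

\bibitem[TT21]{TT} H. D. Trinh and K. D. Trinh, \emph{Beta Laguerre processes in a high temperature regime}, Stochastic Process. Appl. \textbf{136} (2021).

\bibitem[VW22]{VW} M. Voit and J. H. C. Woerner, \emph{Limit theorems for Bessel and Dunkl processes of large dimensions and free convolutions}, Stochastic Process. Appl. \textbf{143} (2022).

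\end{thebibliography}
\end{document}
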